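# Uniform Persistent-Transient Policy Evaluation for Markov Chains via Effective Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to separate persistent from transient behavior in a finite Markov chain about which nothing is assumed. The decomposition of Xu and Aggarwal rests on exact recurrent classes and periods, which an arbitrarily small change of the transition matrix can destroy. We show that every $n$-state chain has a robust substitute. Each state $y$ has an effective period $d_y\le n$ such that
$$|P^{t+d_y}(x,y)-P^t(x,y)|\le \frac{74n}{t+1}\qquad\text{for all }x\text{ and }t .$$
This is optimal up to the constant, as is the resulting $O(n^2/t)$ bound in total variation. Two simulator calls per state produce periods that satisfy the bound in expectation. It follows that the entire infinite evolution of any chain consists, up to error $\varepsilon$, of $O(n^3/\varepsilon)$ exactly periodic regimes. We obtain a persistent-transient decomposition at every time scale and estimate it without support recovery or mixing parameters. The proof rests on a dimension-free inequality for the convolution of two renewal sequences.

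## 1 Introduction

The law of a finite Markov chain approaches a periodic orbit. Xu and Aggarwal [1] turn this fact into a method of policy evaluation. They split a reward into a persistent profile, which records recurring phase behavior, and a transient component, which records the cost of reaching that behavior. A practitioner can then tell a recurring loss from a startup cost.

The method needs the exact graph structure of the chain, and that structure is fragile. Let $Z$ be a deterministic cycle and $P=(1-\eta)Z+\eta I$. For tiny $\eta$ the chain oscillates over every horizon of practical interest, yet it is aperiodic, so the oscillation is classified as transient. The guarantees in [1] explicitly leave out such approximately persistent modes. They also require sampling every transition, including the rarest one, of probability $p_{\min}$. Even when $p_{\min}=1/2$, the limiting orbit may take exponentially many steps to appear.

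The underlying question is whether a chain has periodic structure at finite times, with bounds that do not depend on its transition probabilities. For general bounded linear systems it does not: a planar rotation by an irrational angle neither decays nor repeats. Markov chains can imitate rotations, carry several incompatible periods, and evolve on many time scales at once.

We show that the answer is nevertheless yes, with an error that is only linear in the number of states. The periods must be attached to the state being observed. They can be read off from the first loop that a trajectory closes, and one set of periods serves all starting states and all horizons. Appendix A compares the result with earlier work.

**Contributions.**

- We prove that every entry of $P^t$ is periodic up to a drift of $O(n/t)$ per period, for every $n$-state chain, and give matching lower bounds.
- We bound the total drift over all time by $O(n^3)$. After a polynomial burn-in, the regime present at time $t$ lasts for order $t/n$ steps, which is optimal.
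- We define a persistent-transient decomposition at every scale, with guarantees uniform over all chains. It recovers the decomposition of [1] in the limit.
- We estimate this decomposition with no structural assumption. We also learn the whole expected-reward curve from a number of observations that is independent of the horizon.

## 2 Formulation

A stationary policy induces a stochastic matrix $P$ on a set $\mathcal S$ of $n$ states and a reward $r$ with $\|r\|\le1$. Here $\|\cdot\|$ is the sup norm for column vectors and the maximal absolute row sum for matrices. We write $e_y$ for the indicator of $y$, and $C,c$ for positive absolute constants.

### 2.1 The exact decomposition

Let $E=\lim_k P^{k\cdot n!}$. This projection commutes with $P$, satisfies $P^t(I-E)\to0$, and has the peripheral subspace $\mathcal K(P)$ as its range. By [1], $I-P$ is invertible on $\mathbb R^n/\mathcal K(P)$. Each projection $\Pi$ with kernel $\mathcal K(P)$, called a gauge, gives a unique decomposition
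$$r=g_\Pi^\star+(I-P)v_\Pi^\star,\qquad g_\Pi^\star\in\mathcal K(P),\quad v_\Pi^\star\in\operatorname{range}(\Pi).$$
For $\Pi=I-E$ the persistent profile is $Er$.

### 2.2 Labels and regimes

The quality of $j$ as a period for the state $y$ is measured by
$$\Lambda_y(j)=\sup_{x\in\mathcal S,\ t\ge0}\,(t+1)\,|P^{t+j}(x,y)-P^t(x,y)| .$$
A *labeling* assigns $d_y\in\{1,\dots,n\}$ to each state. We then write $\Lambda_y=\Lambda_y(d_y)$ and $\Lambda=\sum_y\Lambda_y$.

For integers $L\ge0$ and $t$, let $m_y(L,t)$ be the integer in $[L,L+d_y)$ that is congruent to $t$ modulo $d_y$. The *regime at scale $L$* is the sequence of matrices
$$R_{L,t}(x,y)=P^{m_y(L,t)}(x,y).$$
It records one period of each column, starting at time $L$, and repeats it forever. Column $y$ is exactly $d_y$-periodic in $t$, and $R_{t,t}=P^t$.

We measure the change of regime by $D(L,s)=\sup_t\|R_{L+s,t}-R_{L,t}\|$. Increasing $L$ by one increases $m_y(L,t)$ by $0$ or $d_y$. Hence
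$$D(L,s)\le \Lambda s/L\qquad(L\ge1).\tag{1}$$

## 3 Effective periods and uniform periodicity

### 3.1 The loop labeling

A *random map* $\sigma$ chooses $\sigma(x)\sim P(x,\cdot)$ independently for each state $x$. Let $\ell_y(\sigma)$ be the length of the cycle eventually reached by $y,\sigma(y),\sigma^2(y),\dots$.

**Definition 1 (Loop labeling).** Draw two independent random maps $\sigma,\sigma'$ and set $d_y=\min\{\ell_y(\sigma),\ell_y(\sigma')\}$.

The cycles of a map are disjoint. So the distinct labels sum to at most $2n$, and there are at most $2\sqrt n$ of them.

**Theorem 1 (Uniform periodicity).** For every $n$-state chain and every state $y$, the loop labeling satisfies
$$\mathbb E\,\Lambda_y(d_y)\le74n .$$
In particular, some $d_y\le n$ satisfies $|P^{t+d_y}(x,y)-P^t(x,y)|\le74n/(t+1)$ for all $x$ and $t$. Some outcome of the loop labeling has $\Lambda\le74n^2$, and $\Lambda\le74n^2/\delta$ holds with probability at least $1-\delta$.

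The supremum over horizons is inside the expectation. Two samples per state therefore give periods that remain valid long after transitions absent from the sample have taken effect. Dependence on $y$ is necessary: for disjoint cycles of prime lengths, a common period is superpolynomial in $n$.

The proof starts from
$$(t+1)P^t(x,y)=\sum_z\sum_{s=0}^tP^s(x,z)P^{t-s}(z,y).$$
The term for $z$ is a mixture of translates of the convolution of two renewal sequences, one for returns to $z$ and one for returns to $y$. We show that a shift by $d_y$ changes such a convolution by $O(1)$, whatever the chain. The factor $n$ comes from the sum over $z$.

### 3.2 The number and lifetime of regimes

From now on, fix an outcome of the loop labeling with $\Lambda<\infty$. The bound $1/t$ is not summable, but the drift itself is.

**Theorem 2 (Finite total drift).** For every initial law $\mu$ and every state $y$,
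$$\sum_{t\ge0}|\mu P^{t+d_y}(y)-\mu P^t(y)|\le2\pi n\Lambda_y .$$
For every $\varepsilon>0$, the time axis splits into at most $1+2\pi n\Lambda/\varepsilon$ intervals such that $\|\mu P^t-\mu R_{L,t}\|_1\le\varepsilon$ on the interval starting at $L$.

With $\Lambda\le74n^2$ there are $O(n^3/\varepsilon)$ regimes. Rare transitions determine when the regime changes, but they cannot make it change more often than this.

**Theorem 3 (Lifetime of a regime).** For all $L\ge1$ and $s\ge0$,
$$D(L,s)\le C\,\frac{n(s+n)+n\Lambda\,(n^{3/2}+\log L)}{L}.$$

Suppose $\Lambda=O(n^2)$. By (1), the regime at scale $L$ is $\varepsilon$-accurate for order $\varepsilon L/n^2$ steps, with no burn-in. Theorem 3 extends this to order $\varepsilon L/n$ steps once $L$ exceeds $\widetilde O(n^{9/2}/\varepsilon)$.

### 3.3 Optimality

**Proposition 1 (Matching lower bounds).** Let $n\ge8$. In each case below there is an $n$-state chain for which the stated bound holds under every labeling.

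1. For $t\ge n$, some $x,y$ satisfy $|P^{t+d_y}(x,y)-P^t(x,y)|\ge cn/t$.
2. For $t\ge n^3$, some $x$ satisfies $\sum_y|P^{t+d_y}(x,y)-P^t(x,y)|\ge cn^2/t$.
3. For $2n\le s\le L/(8n)$, we have $D(L,s)\ge cns/L$.

Thus Theorem 1 is optimal both entrywise and in total variation, and the term $ns/L$ in Theorem 3 cannot be improved.

## 4 Consequences for policy evaluation

For a scale $L\ge1$, put $L_y=m_y(L,0)$ and define
$$\gamma_L(t)=R_{L,t}\,r,\qquad g_L=\gamma_L(0),\qquad v_L=\sum_y r(y)\sum_{k<L_y}P^ke_y .$$
The sequence $\gamma_L$ is a sum of exactly periodic sequences whose periods total at most $2n$.

**Theorem 4 (Decomposition at every scale).** We have $r=g_L+(I-P)v_L$, with the following properties.

1. *Persistence.* For all $s\ge0$, $\ \|P^sg_L-\gamma_L(s)\|\le D(L,s)\le\Lambda s/L$.
2. *Transience.* For all $t\ge1$, $\ \|P^t(r-g_L)\|\le D(t,L)\le\Lambda L/t$.
3. *Prediction.* For all $s\ge0$, $\ \|P^{L+s}r-\gamma_L(L+s)\|\le D(L,s)$.
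4. *Consistency.* As $L\to\infty$, $\ g_L\to Er$ and $\Pi v_L\to v_\Pi^\star$ for every gauge $\Pi$.

Up to a polynomial factor in $n$, everything in $g_L$ repeats periodically until time $L$, and everything in $r-g_L$ has died out by time $L$. No spectral gap at scale $L$ is needed. As in [1], $v_L$ affects the $T$-step return only through the boundary term $v_L-P^Tv_L$.

All scales can also be described at once.

**Corollary 1 (Expansion in arithmetic progressions).** For every chain and every initial law $\mu$, there are coefficients $c_{d,a}$ such that, for all $t\ge0$,
$$\mathbb E_\mu\, r(X_t)=\sum_{d=1}^n\sum_{a\ge0}c_{d,a}\,\mathbf 1\{t\in a+d\,\mathbb N_0\},\qquad\sum_{d,a}|c_{d,a}|\le466n^3 .$$

Each coefficient describes a pattern that starts at time $a$ and recurs every $d$ steps. The total weight of these patterns is bounded in terms of $n$ alone.

## 5 Sample-based estimation

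### 5.1 Estimation from a generative model

A generative model returns an independent successor of any queried state.

> **Algorithm 1: Estimator at scale $L$**
>
> 1. Draw two random maps and compute the loop labeling.
> 2. Draw $M$ independent sequences of $L+n$ random maps. Each sequence gives one trajectory from every state.
> 3. Let $\widehat P_k(x,y)$ be the fraction of trajectories from $x$ that are at $y$ at time $k$.
> 4. Substitute $\widehat P_k$ for $P^k$ in the definitions of $\gamma_L$ and $v_L$, and return $\widehat\gamma,\widehat v$.

**Theorem 5 (Estimation without structural assumptions).** Let $M\ge8n\varepsilon^{-2}\log(6n^2/\delta)$. For every chain, Algorithm 1 uses $2+M(L+n)$ samples per state. With probability at least $1-2\delta$,
$$\Lambda\le74n^2/\delta,\qquad\sup_t\|\widehat\gamma(t)-\gamma_L(t)\|\le\varepsilon,\qquad\|\widehat v-v_L\|\le\varepsilon(L+n).$$

The guarantee involves no $p_{\min}$, absorption time or contraction factor. It does not contradict the support-recovery lower bound in [1], because the support is never recovered.

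### 5.2 Learning all horizons from snapshots

Now suppose that we observe $m$ independent pairs $(T,r(X_T))$. The time $T$ has an arbitrary law $\nu$ on $\mathbb N_0$ and is independent of the chain, which starts from $\mu$. States are not observed.

Let $\mathcal F$ be the class of all expansions allowed by Corollary 1. Let $\widehat f$ be a least-squares fit in $\mathcal F$, clipped to $[-1,1]$.

**Theorem 6 (Horizon-free learning).** With probability at least $1-\delta$,
$$\sum_t\nu(t)\big(\widehat f(t)-\mathbb E_\mu r(X_t)\big)^2\le Cn^3\sqrt{\frac{\log(2nm/\delta)}{m}} .$$
The fit can be computed by a convex program in at most $nm$ variables.

No such bound holds for the curves $\cos(\theta t)$ of a planar rotation. By nested intervals, these realize every sign pattern on the times $10^k$ with absolute value at least $1/2$.

## 6 Conclusion

Every finite Markov chain is approximately periodic at all late times, at an optimal rate that depends only on its number of states. Persistent-transient evaluation is therefore possible without exact periodicity. We have not determined the best power of $n$ in the total drift, the burn-in of Theorem 3, or the sample bounds. The results concern a fixed policy, and we do not treat optimal control.

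## Appendix A Related work

### A.1 Bounds that depend only on the number of states

The closest results are [2] and [3]. Norris, Peres and Zhai [2] prove that the first visit to a state occurs at time $t$ with probability at most $n/t$. Up to its constant, this is the case of Theorem 1 in which $y$ is absorbing. We borrow their device of summing over an intermediate time and state. Yao [3] proved O'Cinneide's steepest increase conjecture, which gives an $O(n/t)$ bound on the time derivative of a continuous-time chain. Periodicity does not arise in that setting. We use his theorem only for Theorem 3.

Wielandt [4] and Chrobak [5] show that the supports of the powers have periodic descriptions after $O(n^2)$ steps. Corollary 1 is a quantitative counterpart of Chrobak's normal form. Karpelevich [6] determined the possible eigenvalues of stochastic matrices. Neither supports nor eigenvalues alone bound the entries of $P^t$ uniformly.

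### A.2 Bounds that depend on the chain

Summability of the increments of an aperiodic, positive recurrent renewal sequence goes back to [7]. Theorem 2 is a uniform version for finite chains. The theory of $\mathrm{Ritt}_E$ operators [8] gives $1/t$ decay relative to the exact peripheral spectrum, with operator-dependent constants. Coles and Pavlov [9] bound mixing times of primitive chains by $p_{\min}^{-O(n)}$ times a polynomial factor. Vadhan and Zhang [10] find nearly periodic components of a digraph by spectral methods.

### A.3 Borrowed tools

Random maps are used as in [11]. The Hankel argument for Theorem 2 is standard in systems theory [12]. Lemma 1 below is a random analogue of the classical generating function of a numerical semigroup with two generators. We know of no earlier occurrence of Lemma 2.

## Appendix B Proofs for Section 3

### B.1 Two independent renewal sets

A *renewal set* consists of $0$ and the finite partial sums of i.i.d. variables in $\{1,2,\dots,\infty\}$. At each of its points it restarts as an independent copy of itself.

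Let $\mathcal A,\mathcal B$ be independent renewal sets, and put $u(t)=\mathbb P(t\in\mathcal A)$ and $w(t)=\mathbb P(t\in\mathcal B)$. All sequences vanish at negative times. We write $\hat u(\zeta)=\sum_tu(t)\zeta^t$, with the convention $\zeta^\infty=0$.

The intersection $\mathcal C=\mathcal A\cap\mathcal B$ is a renewal set whose sequence is the pointwise product $uw$. Let $\rho$ be its first positive point, possibly infinite, and define
$$a(s)=\mathbb P(s\in\mathcal A,\ s<\rho),\qquad b(s)=\mathbb P(s\in\mathcal B,\ s<\rho).$$

**Lemma 1 (Sumset identity).** For every $t$, $\ (a*w)(t)=(b*u)(t)=\mathbb P(t\in\mathcal A+\mathcal B)\le1$.

*Proof.* We work with formal power series. Restarting at $\rho$ gives $\hat a=(1-\mathbb E\zeta^\rho)\hat u$, $\ \hat b=(1-\mathbb E\zeta^\rho)\hat w$ and $\widehat{uw}=1/(1-\mathbb E\zeta^\rho)$. Thus
$$\hat a\hat w=\hat b\hat u=\hat u\hat w/\widehat{uw}.$$

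Let $G_s$ be the event that $s\in\mathcal A$ and $t-s\in\mathcal B$. For $0\le s_1<\dots<s_k\le t$,
$$\mathbb P(G_{s_1}\cap\dots\cap G_{s_k})=u(s_1)\,w(t-s_k)\prod_{i<k}(uw)(s_{i+1}-s_i).$$
By inclusion-exclusion, $\mathbb P(\bigcup_sG_s)$ is the coefficient of $\zeta^t$ in
$$\hat u\hat w\sum_{k\ge1}(-1)^{k-1}(\widehat{uw}-1)^{k-1}=\hat u\hat w/\widehat{uw}.\qquad\square$$

**Lemma 2 (Shift inequality).** Suppose $u,w$ are summable, and let $h=u*w$. For every $j\ge1$,
$$\sup_t|h(t)-h(t-j)|\le K(j):=\sum_s\big(u(s)-u(s-j)\big)\big(w(s)-w(s-j)\big).$$
Moreover, with $\int$ denoting the average over $|\zeta|=1$,
$$K(j)=2\int|1-\zeta^j|^2\,\operatorname{Re}\hat u\,\operatorname{Re}\hat w\;+\;h(j)-2 .\tag{2}$$

*Proof.* Let $T=\min\{s\in\mathcal A:s-j\in\mathcal B\}$, possibly infinite. The event $\{T=k\}$ is determined by $\mathcal A\cap[0,k]$ and $\mathcal B\cap[0,k-j]$. On this event, $\mathcal A$ restarts at $k$ and $\mathcal B$ restarts at $k-j$, independently.

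Put $a'(s)=\mathbb P(s\in\mathcal A,\ s<T)$ and $b'(s)=\mathbb P(s\in\mathcal B,\ s+j<T)$. Then
$$\hat u=\hat a'+\mathbb E[\zeta^T]\,\hat u,\qquad\zeta^j\hat w=\zeta^j\hat b'+\mathbb E[\zeta^T]\,\hat w .$$
Multiply the first identity by $\hat w$ and the second by $\hat u$, and subtract. This gives
$$h(t)-h(t-j)=(a'*w)(t)-(b'*u)(t-j).\tag{3}$$

Let $\kappa(k)=\mathbb P(k\in\mathcal C,\ k<T)$. This event is determined by the two sets on $[0,k]$, and on it both sets restart at $k$. Splitting according to the last point of $\mathcal C$ in $[0,s]$ gives $a'\le\kappa*a$ and $b'\le\kappa*b$. By Lemma 1, both terms on the right of (3) lie in $[0,\sum_k\kappa(k)]$. Hence
$$|h(t)-h(t-j)|\le\sum_k\kappa(k)=\mathbb E\,|\mathcal C\cap[0,T)| .$$

To compute this expectation, put $p=\mathbb P(T<\infty)$ and
$$c_0=\sum_su(s)w(s),\qquad c_+=\sum_su(s+j)w(s),\qquad c_-=\sum_su(s)w(s+j).$$
Restarting at $T$ gives $c_+=\mathbb E|\mathcal A\cap(\mathcal B+j)|=pc_0$. By symmetry, $c_-\le c_0$. The same restart gives $\mathbb E|\mathcal C\cap[T,\infty)|=pc_-$. Therefore
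$$\mathbb E\,|\mathcal C\cap[0,T)|=c_0-pc_-\le(c_0-c_-)+(1-p)c_0=2c_0-c_+-c_-=K(j).$$

Finally, Parseval's identity gives $K(j)=\int|1-\zeta^j|^2\hat u\overline{\hat w}$. Also $\int|1-\zeta^j|^2\hat u\hat w=2h(0)-h(j)=2-h(j)$. Adding these and taking real parts proves (2). $\square$

### B.2 The first loop

Start the chain at $y$. Let $k^*\le n$ be the first time a state is repeated, say $X_{k^*}=X_{i^*}$ with $i^*<k^*$, and put $\ell=k^*-i^*$. No state is used twice before time $k^*$, so $\ell$ has the law of $\ell_y(\sigma)$. Let $\tau$ be the first return time to $y$. Then $\ell\le k^*\le\tau$. Write $H_z=\min\{t\ge0:X_t=z\}$.

**Lemma 3 (Loop bound).** For $|\xi|<1$, $\ \mathbb E|1-\xi^\ell|^2\le18\operatorname{Re}(1-\mathbb E\xi^\tau)$.

*Proof.* Put $f(x)=\mathbb E_x\xi^{H_y}$ and $N_k=\xi^kf(X_k)$. Then $N_0=1$. For $1\le k\le\tau$, $N_k$ equals the martingale $M_k=\mathbb E[\xi^\tau\mid X_0,\dots,X_k]$. Since $N_{k^*}=\xi^\ell N_{i^*}$,
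$$1-\xi^\ell=(1-N_{k^*})-\xi^\ell(1-N_{i^*}).$$

The time $k^*$ is a bounded stopping time, so $\|1-N_{k^*}\|_2\le\|1-\xi^\tau\|_2$. Doob's maximal inequality gives
$$\|1-N_{i^*}\|_2\le\Big\|\max_{1\le k\le n}|1-M_k|\Big\|_2\le2\|1-\xi^\tau\|_2 .$$
Thus $\mathbb E|1-\xi^\ell|^2\le9\,\mathbb E|1-\xi^\tau|^2$. To finish, use $|1-z|^2\le2\operatorname{Re}(1-z)$ for $|z|\le1$. $\square$

### B.3 Proof of Theorem 1

Fix $y$ and write $d=d_y$. Since $d$ is the minimum of two independent copies of $\ell$,
$$\mathbb P(d=j)\le2\,\mathbb P(\ell=j)\,\mathbb P(\ell\ge j).\tag{4}$$

For $0<\beta<1$, the sequence $u_z(t)=\beta^tP^t(z,z)$ is a summable renewal sequence. It describes returns to $z$ when the chain is killed with probability $1-\beta$ at each step. We have $\hat u_z=1/(1-F_z)$ with $|F_z|<1$ on the unit circle. Hence $\operatorname{Re}\hat u_z\ge0$ and $\int\operatorname{Re}\hat u_z=1$. Also $F_y(\zeta)=\mathbb E(\beta\zeta)^\tau$.

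Let $h_z=u_y*u_z$, and let $K_z(j)$ be the quantity in Lemma 2 for the pair $(u_y,u_z)$. We bound the expectations of the terms in (2) at $j=d$.

For $j\le n$ and $|\zeta|=1$, we have $\beta^n|1-\zeta^j|^2\le|1-(\beta\zeta)^j|^2$. Lemma 3 and (4) therefore give
$$\mathbb E|1-\zeta^d|^2\,\operatorname{Re}\hat u_y\le36\beta^{-n}\operatorname{Re}(1-F_y)\,\operatorname{Re}\frac1{1-F_y}\le36\beta^{-n}.$$

The number of visits to $y$ during $[0,j)$ is at most the index of the first excursion of length at least $j$. So, whenever $\mathbb P(\ell\ge j)>0$,
$$h_z(j)\le1+\sum_{i<j}P^i(y,y)\le1+\frac1{\mathbb P(\tau\ge j)}\le1+\frac1{\mathbb P(\ell\ge j)}.$$
By (4), $\mathbb E\,h_z(d)\le3$. Substituting both bounds into (2) yields
$$\mathbb E\,K_z(d)\le72\beta^{-n}+1.\tag{5}$$

Put $f_{xz}(s)=\beta^s\,\mathbb P_x(H_z=s)$. This sequence is nonnegative and has sum at most one. Splitting paths at first visits gives
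$$(t+1)\beta^tP^t(x,y)=\sum_z\sum_{s=0}^t\beta^sP^s(x,z)\,\beta^{t-s}P^{t-s}(z,y)=\sum_z(f_{xz}*f_{zy}*h_z)(t).$$
By Lemma 2, for all $x$, $t\ge0$ and $j\ge1$,
$$\big|(t+j+1)\beta^{t+j}P^{t+j}(x,y)-(t+1)\beta^tP^t(x,y)\big|\le\sum_zK_z(j).$$
The right side does not depend on $x$ or $t$. Letting $\beta\uparrow1$ and using $jP^{t+j}(x,y)\le n$ for $j\le n$, we obtain
$$\Lambda_y(j)\le n+\liminf_{\beta\uparrow1}\sum_zK_z(j).$$
Fatou's lemma and (5) give $\mathbb E\Lambda_y(d)\le n+73n$. The other assertions follow by summing over $y$ and applying Markov's inequality. $\square$

### B.4 Proof of Theorem 2

Put $\Delta_t(y)=\mu P^t(P^{d_y}-I)e_y$, so that $|\Delta_t(y)|\le\Lambda_y/(t+1)$. Consider any finite square section of the Hankel matrix $(\Delta_{i+k}(y))_{i,k\ge0}$. It factors through $\mathbb R^n$, so its rank is at most $n$. Hilbert's inequality states that the matrix $(1/(i+k+1))$ has $\ell_2$ operator norm at most $\pi$. Our section therefore has operator norm at most $\pi\Lambda_y$ and nuclear norm at most $\pi n\Lambda_y$.

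The nuclear norm dominates the sum of the absolute diagonal entries. Hence $\sum_i|\Delta_{2i}(y)|\le\pi n\Lambda_y$. The matrix $(\Delta_{i+k+1}(y))$ gives the same bound for odd times.

For the second assertion, put $V(t)=\sum_{k<t}\sum_y|\Delta_k(y)|\le2\pi n\Lambda$. For $L\le t$,
$$\|\mu P^t-\mu R_{L,t}\|_1=\|\mu R_{t,t}-\mu R_{L,t}\|_1\le V(t)-V(L).$$
Group the times by the value of $\lfloor V(t)/\varepsilon\rfloor$. $\square$

### B.5 Proof of Theorem 3

We use two published results.

**(a)** If $f$ is the density of a phase-type distribution of order $n$, then $f(\theta)/\theta^{n-1}$ is nonincreasing [3].

Let $A$ be the generator of an $n$-state chain. Kill the chain at rate $\alpha$ at $y$ and at rate $\alpha^2$ elsewhere. The density of the killing time from $x$, divided by $\alpha$, tends to $e^{\theta A}(x,y)$ as $\alpha\to0$. Thus $\theta^{1-n}e^{\theta A}(x,y)$ is nonincreasing. Differentiating, and using that the rows of $Ae^{\theta A}$ sum to zero, gives $\|Ae^{\theta A}\|\le2(n-1)/\theta$.

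**(b)** If the frequencies $\omega$ are $\delta$-separated modulo one and $I$ is an interval of integers, then [13]
$$\sum_{t\in I}\Big|\sum_\omega c_\omega e^{2\pi i\omega t}\Big|^2\ge(|I|-\delta^{-1})\sum_\omega|c_\omega|^2 .$$

*Step 1: row sums.* Fix $x$ and put $\phi(t)=\sum_yR_{L,t}(x,y)-1$. This is a trigonometric polynomial with at most $2n$ frequencies. They are fractions with denominators at most $n$, so they are $n^{-2}$-separated.

Since $R_{t,t}$ is stochastic, (1) gives $|\phi(t)|\le2n^2\Lambda/L$ for $L\le t<L+2n^2$. By (b) and Cauchy-Schwarz,
$$|\phi(t)|\le\epsilon_0:=4n^{5/2}\Lambda/L\qquad\text{for every }t.$$
The same bound holds at scale $L+s$. Hence $D(L,s)\le2+2\epsilon_0$, which proves the theorem when $n(s+n)>L/2$. Assume from now on that $n(s+n)\le L/2$.

*Step 2: comparison with continuous time.* Fix $t$ and $y$. Put $d=d_y$, $Q=P^d$, $A=Q-I$ and $S=e^A$. Write $m_y(L,t)=i+dk$ and $m_y(L+s,t)=i+dk'$ with $0\le i<d$. Then $dk\ge L/2$, $\ 0\le d(k'-k)\le s+n$ and $k'\le2L$.

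Taylor's formula gives $S-Q=A^2W$, where $W=\int_0^1(1-\theta)e^{\theta A}d\theta$ has norm $1/2$. By (a) and $\|A\|\le2$, we have $\|AS^j\|\le4n/(j+1)$ for all integers $j\ge0$. By the definition of $\Lambda_y$, we have $\|AQ^je_y\|\le\Lambda_y/(dj+1)$.

Now use $S^l-Q^l=\sum_{j<l}(AS^j)\,W\,(AQ^{l-1-j})$. For $l\in\{k,k'\}$,
$$\|(S^l-Q^l)e_y\|\le\sum_{j<l}\frac{2n\Lambda_y}{(j+1)(d(l-1-j)+1)}\le\frac{2n\Lambda_y(d+2+2\log l)}{dl}\le\epsilon_y,$$
where $\epsilon_y=Cn\Lambda_y(n+\log L)/L$.

*Step 3: summation.* Put $\eta=4n(s+n)/L\le2$. By (a), entrywise,
$$S^{k'}\le(k'/k)^{n-1}S^k\le(1+\eta)S^k .$$
Multiplying by $P^i$ and applying Step 2 gives
$$R_{L+s,t}(x,y)\le(1+\eta)R_{L,t}(x,y)+4\epsilon_y .$$
By Step 1, the two row sums differ by at most $2\epsilon_0$. Therefore
$$\sum_y|R_{L+s,t}(x,y)-R_{L,t}(x,y)|\le2\eta(1+\epsilon_0)+8\sum_y\epsilon_y+2\epsilon_0,$$
which is the stated bound. $\square$

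### B.6 Proof of Proposition 1

*Part 1.* We adapt the example of Kozma and Zeitouni given in [2]. Take a cycle of length $n-1$, one of whose states exits to an absorbing state $y$ with probability $1/(k+1)$, where $k=\lfloor t/(n-1)\rfloor$. Choose $x$ so that the $(k+1)$-st opportunity to enter $y$ occurs at time $t+1$. Then
$$P^{t+d_y}(x,y)-P^t(x,y)\ge\mathbb P_x(H_y=t+1)\ge\frac1{e(k+1)}\ge\frac{n-1}{2et}.$$

For the other parts, suppose a matrix $B$ has columns $(P^{a_y}-P^{b_y})e_y$. Testing $B$ against a left eigenvector of $P$ with eigenvalue $\lambda$ shows that
$$\|B\|\ge\min_y|\lambda^{a_y}-\lambda^{b_y}|.\tag{6}$$

*Part 2.* Put $\delta=n^2/t\le1/n$ and $\theta=(2\pi-\delta)/n$. Then $\delta\le\theta\le\pi/4$. For $\alpha\ge0$ let $\xi=e^{\alpha+i\theta}$, so that $\xi^n=e^{n\alpha-i\delta}$. The segment from $\xi$ to $\xi^n$ meets the real axis at
$$\frac{\sin(\theta+\delta)}{e^{-n\alpha}\sin\theta+e^{-\alpha}\sin\delta}.$$
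This is below one at $\alpha=0$ and tends to infinity with $\alpha$. Choose $\alpha$ so that it equals one. Then $p\xi+(1-p)\xi^n=1$ for some $p\in(0,1)$.

Take an $n$-cycle in which one state holds with probability $p$. Its eigenvalues are the roots of $\lambda^n=p\lambda^{n-1}+1-p$, so $\lambda=1/\xi$ is one of them. The equation for $\alpha$ gives
$$(1-e^{-n\alpha})\sin\theta\le\sin\theta+\sin\delta-\sin(\theta+\delta)\le\theta^2\delta .$$
Hence $1-e^{-n\alpha}\le2\theta\delta\le1/2$. It follows that $n\alpha\le4\theta\delta$ and $\alpha t\le8\pi$.

For $1\le d\le n$ we have $d\theta\in[\delta,2\pi-\delta]$, so $|\lambda^d-1|\ge\sin\delta$. By (6), some row sum is at least $e^{-8\pi}\sin\delta\ge cn^2/t$.

*Part 3.* Let $P=(1-p)I+pZ$, where $Z$ is the $n$-cycle and $p=n^2/L\le1/16$. The eigenvalue $\lambda=1-p+pe^{2\pi i/n}$ satisfies $|\lambda|^2\ge1-4\pi^2/L$ and $\arg\lambda\in[4n/L,\,4\pi n/L]$. For $0\le j<n$, the argument of $\lambda^{s-j}$ therefore lies in $[2ns/L,\,\pi/2]$. By (6),
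$$D(L,s)\ge\|P^{L+s}-R_{L,L+s}\|\ge|\lambda|^{2L}\min_{0\le j<n}|\lambda^{s-j}-1|\ge cns/L.\qquad\square$$

## Appendix C Proofs for Sections 4 and 5

**Proof of Theorem 4.** The decomposition follows from $(I-P)\sum_{k<L_y}P^ke_y=e_y-P^{L_y}e_y$. Since $P^sR_{L,0}=R_{L+s,s}$ and $P^t=R_{t,t}$, the vectors in parts 1 to 3 are, respectively,
$$(R_{L+s,s}-R_{L,s})r,\qquad(R_{t,t}-R_{t+L,t})r,\qquad(R_{L+s,L+s}-R_{L,L+s})r .$$
The bounds follow from the definition of $D$ and from (1).

For part 4, finiteness of $\Lambda_y$ gives $P^t(P^{d_y}-I)e_y\to0$. Taking $t=k\cdot n!$ shows that $P^{d_y}Ee_y=Ee_y$. Since $d_y$ divides $L_y$,
$$P^{L_y}e_y=Ee_y+P^{L_y}(I-E)e_y\to Ee_y,$$
and so $g_L\to Er$. Modulo $\mathcal K(P)$, we then have $(I-P)v_L=r-g_L\to r$. Because $I-P$ is invertible on the quotient, $v_L\to v_\Pi^\star$ there. Applying $\Pi$ finishes the proof. $\square$

**Proof of Corollary 1.** Choose a labeling with $\Lambda\le74n^2$. For each $y$, set $c^y_a=\mu P^a(y)$ if $a<d_y$, and $c^y_a=\Delta_{a-d_y}(y)$ otherwise. Telescoping gives
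$$\mu P^t(y)=\sum_ac^y_a\,\mathbf 1\{t\in a+d_y\mathbb N_0\}.$$
By Theorem 2, $\sum_{y,a}|c^y_a|\le n+2\pi n\Lambda\le466n^3$. Take $c_{d,a}=\sum_{y:d_y=d}r(y)c^y_a$. $\square$

**Proof of Theorem 5.** The bound on $\Lambda$ comes from Theorem 1. Condition on the labels. For each start $x$, label $d$ and time $k\in[L,L+d)$, the quantity $\sum_{y:d_y=d}\widehat P_k(x,y)r(y)$ is an unbiased average of $M$ independent variables in $[-1,1]$. There are at most $2n^2$ such quantities. Each of the $n$ entries of $\widehat v/(L+n)$ is also such an average.

By Hoeffding's inequality and a union bound, all of them are within $\varepsilon/(2\sqrt n)$ of their means with probability at least $1-\delta$. Each entry of $\widehat\gamma(t)$ is a sum of at most $2\sqrt n$ of these averages. $\square$

**Proof of Theorem 6.** Fix the sample times and a difference $d\le n$. A progression with difference $d$ either misses the sample or agrees on it with the progression starting at its first sample point. So at most $nm$ progressions are needed to compute the fit, and there are at most $nm+1$ distinct traces on the sample.

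Taking a convex hull does not change Rademacher complexity. The bound for finite classes therefore shows that $\mathcal F$ has Rademacher complexity at most $Cn^3\sqrt{\log(2nm)/m}$. The squared loss after clipping takes values in $[0,4]$ and is $4$-Lipschitz. By the contraction and uniform deviation inequalities [14], with probability at least $1-\delta$, all empirical and true clipped risks over $\mathcal F$ differ by at most $Cn^3\sqrt{\log(2nm/\delta)/m}$.

By Corollary 1, the regression function $t\mapsto\mathbb E_\mu r(X_t)$ belongs to $\mathcal F$. Clipping cannot increase the empirical loss, so $\widehat f$ has empirical loss at most that of the regression function. Its excess risk, which is the left side of the claimed inequality, is thus at most twice the uniform deviation. $\square$
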